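# Hold Still! How constant must Gaussian keys be for a RoPE head to attend by position?

Claude

*Autonomous unpublished manuscript*

## Abstract

Barbero et al. (2025) build a previous-token head from Rotary Positional Encodings (RoPE) in two dimensions, using keys that are identical for all tokens. We determine how far this result extends when keys fluctuate. We study one head of dimension $d$, with unrestricted weights, that reads $N$ independent Gaussian tokens with signal-to-noise ratio $s$.

For centred tokens, any fixed set of $j$ earlier positions receives expected attention at most $1-2^{-j}+o(1)$. Every finitely supported profile within these limits can be approximated. For fixed $s$, giving one earlier position constant attention requires $d=\Omega(\log^2N/\log\log N)$ under every choice of frequencies. For centred tokens and a randomly jittered RoPE schedule of base $2\le\theta\le N^{10}$, the required dimension is $\log\theta\log^2N$, up to a factor $O((\log\log N)^2)$.

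For uniformly random frequencies, fixed $s$ and $d=\Theta(\log^2N)$, we find the exact answer. Allowing a constant query, the best previous-token attention is $\Phi(s-\ln N/\sqrt d)+o(1)$, where $\Phi$ is the normal distribution function. Finally, heads with $d=o(\log N)$ need $s\ge(1-o(1))\sqrt{2\ln N}$, and a four-dimensional $p$-RoPE head meets this threshold.

## 1 Introduction

RoPE (Su et al., 2024) encodes position by rotating pairs of query and key coordinates at different frequencies. Barbero et al. (2025) analyse it at two extremes. With constant queries and keys, a single frequency gives an arbitrarily sharp previous-token head at any given context length (their Theorem 5.3). With independent standard Gaussian queries and keys, the expected activation is zero at every distance (their Proposition 3.2).

A key is a linear function of a token embedding, so it can be a nonzero constant only if the embeddings lie in an affine hyperplane. This leaves open what a head can do between the two extremes. The question matters most in the first layer, where no earlier computation has prepared the keys, and where Barbero et al. find a previous-token head in Gemma 7B.

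We answer it for independent Gaussian tokens. Our impossibility results place no condition on the norm, rank or alignment of queries and keys.

**Contributions.**

- In Section 3, we characterise the finitely supported attention profiles that a head can approach on centred Gaussian tokens as the context grows. The previous token can get one half and no more. The profile $1/2,1/4,1/8,\dots$ can be approximated, although all activations at nonzero distance have mean zero.
- In Section 4, we prove that at a fixed signal-to-noise ratio, positional attention needs dimension $\Omega(\log^2N/\log\log N)$ for all frequencies. We also show that slow frequencies do not count towards this dimension. The main tool is a one-sided power sum inequality for arbitrary complex coefficients.
- In Section 5, we find sharp thresholds for the signal-to-noise ratio. The threshold is $\ln N/\sqrt d$ for uniformly random frequencies with $\log N\ll d\ll\log^2N$. It is $\sqrt{2\ln N}$ for the best frequencies with $4\le d\ll\log N$.

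## 2 Background

We index tokens by distance: $x_0\in\mathbb R^D$ is the current token and $x_1,\dots,x_N$ precede it. Throughout, the tokens are independent and identically distributed, and $L=\ln N$.

A head of dimension $d=2m$ has real frequencies $g_1,\dots,g_m$. Let $R$ rotate the $k$-th coordinate plane by $g_k$. The activations and attention coefficients are

$$a_r=q^\top R^{-r}W_Kx_r,\qquad \alpha_r=\frac{e^{a_r}}{\sum_{j=0}^Ne^{a_j}}.$$

The *profile* of the head is $\bar\alpha_r=\mathbb E\,\alpha_r$.

The query $q$ may be any random vector such that $(q,x_0)$ is independent of $(x_1,\dots,x_N)$. This includes constant queries. We call the head *linear* in the usual case $q=W_Qx_0$. Our upper bounds on attention also hold with an added BOS token, which only enlarges the denominator.

For Gaussian tokens $x_r\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, the *signal-to-noise ratio* (SNR) is

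$$s=\|\Sigma^{-1/2}\mu\|.$$

Centred tokens have $s=0$, and constant keys correspond to $s=\infty$. We absorb $\Sigma^{1/2}$ into the weights and take $\Sigma=I$.

### 2.1 Frequency schedules

The *standard schedule* with base $\theta$ is $g_k=\theta^{-(k-1)/m}$. The $p$-RoPE encoding of Barbero et al. keeps the fastest fraction $p$ of the frequencies and sets the rest to zero. In the *jittered schedule*,

$$g_k=\theta^{-(k-1+U_k)/m},$$

with independent $U_k$ uniform on $[0,1]$. Each frequency thus moves by at most one step of the standard grid.

### 2.2 Related works

The closest work after Barbero et al. is Cheng et al. (2026). They study heads with high average attention at a fixed offset, including on independent random tokens. They observe that embeddings lie near a cone and that these heads rely on medium and high frequencies. They prove that such conditions are sufficient for the heads to emerge in a training model. We prove quantitative necessity statements for both conditions in our token model.

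Urrutia et al. (2025) show that positional and symbolic behaviour exclude each other. Jerad et al. (2026) study the range of the constant-key construction at finite precision. Du et al. (2026) use a pigeonhole argument to find distances with nearly equal activations. Zilberman and Rosset (2026) show that RoPE inner products of random unit vectors fluctuate at scale $1/\sqrt d$ at long range. Our lower bounds need more than such typical behaviour: many large values within a finite causal window, for every choice of weights.

Several techniques come from other fields:

- The inequalities in Section 3 have the form of Border's (1991) conditions for auctions. We attain them with the convex potential of a random utility model, as in Hofbauer and Sandholm (2002).
- Lemma A.2 follows the annihilating-polynomial method of Turán and Halász (1983).
- Amplifying a correlation bound by taking powers appears in Welch (1974) and, for pure power sums, in Andersson (1996).
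- The squaring step in Lemma A.5 comes from covering codes (Cohen, 1983).

## 3 Can RoPE attend by position on centred tokens?

We begin with a limit that holds for any token distribution. Let

$$\delta=\inf_{v}\Pr(\langle v,x_1\rangle\le0)$$

be the half-space depth of the origin (Tukey, 1975). For Gaussian tokens, $\delta=\Phi(-s)$.

**Proposition 3.1 (Half-space bound).** *For every head and every $S\subseteq\{1,\dots,N\}$ of size $j\ge1$,*

$$\sum_{r\in S}\bar\alpha_r\le1-\delta^j+\frac{j}{N-j+1}.$$

Thus $\bar\alpha_1\ge1-\epsilon$ forces $\delta\le\epsilon+1/N$. A sharp previous-token head requires almost all of the token mass to lie on one side of a hyperplane through the origin.

On centred Gaussian tokens the cap is $1-2^{-j}+o(1)$. One might expect the truth to be far smaller, because $\mathbb E\,a_r=0$ for all $r\ge1$. In fact these caps are the only obstruction.

**Theorem 3.2 (Every admissible profile can be approached).** *Let $(P_0,\dots,P_n)$ be a probability vector, extended by zeros, such that*

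$$\sum_{r\in S}P_r\le1-2^{-|S|}\qquad\text{for all }S\subseteq\{1,\dots,n\}.$$

*For every $\epsilon>0$ there is $C=C(P,\epsilon)$ with the following property. Let $\theta\ge2$, $N\ge\max(n,2)$ and $d\ge CL^2\ln\theta$. With probability at least $1-1/N$ over the jittered schedule, some linear head using only frequencies in $[1/2,1]$ satisfies*

$$\sum_{r=0}^N|\bar\alpha_r-P_r|\le\epsilon$$

*on centred Gaussian tokens. If $d\ge N+1$, a linear head using the full standard schedule achieves the same accuracy.*

The construction encodes distance in the *variance* of the activation. A position whose variance dominates wins whenever its activation is positive, which happens half of the time. The position with the next largest variance can win half of the remaining cases, and so on.

In particular, the absence of decay that Barbero et al. find for isotropic Gaussians does not extend to the attention coefficients of all centred Gaussian queries and keys. Both proofs are in Appendix A.1.

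> **Summary of the Section:** *On centred Gaussian tokens, a head can attend by position through variance alone. In the long-context limit, its finitely supported profiles are exactly those giving any $j$ earlier positions at most $1-2^{-j}$.*

## 4 High frequencies: How many are needed?

Theorem 3.2 uses about $\log^2N$ dimensions, while constant keys need two. We now show that the exponent $2$ cannot be lowered by any choice of frequencies or weights.

**Theorem 4.1 (Dimension bound).** *There are absolute constants $c,C,N_0>0$ such that the following holds for $N\ge N_0$. Consider any head on Gaussian tokens with SNR $s$, any $1\le r\le N$, and an integer $d_*\in[L,L^2]$. Put*

$$\Gamma=\frac{cL}{\sqrt{d_*\ln(ed_*/L)}}.$$

*(a) If $d\le d_*$ and $s\le\sqrt L/2$, then $\bar\alpha_r\le\Phi(s-\Gamma)+N^{-1/5}$.*

*(b) Let $L\le d\le N^{1/100}$, and let $n$ be an integer with $e^{100s^2}\le n\le N^{1/100}$. If at most $d_*/2$ frequencies satisfy $|g_k|>1/(nd)$, then $\bar\alpha_r\le\Phi(s-\Gamma)+Cn^{-1/128}$.*

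The proof, in Appendix A.2, finds many distances whose activations have a standard deviation that is not much smaller than the target's. Some of them then win by chance.

The causal mask is what makes this difficult. With large weights, frequencies may cancel on the visible side of the target and add up on the masked side. The endpoint inequalities of Kós (2008) and Erdélyi (2016) control this effect for $K$ exponentials at the cost of a factor $K$. That cost is optimal for the unweighted $L^2$ norm, and would give the exponent $3/2$ here. Weighting distance $t$ by $1/t$ reduces the cost to $\sqrt K$ and gives the exponent $2$.

**Corollary 4.2.** *Fix $s\ge0$ and $\kappa>0$. There is $c'>0$ such that, for large $N$, every head with $\bar\alpha_r\ge\kappa$ for some $r\ge1$ on Gaussian tokens with SNR $s$ has*

$$d\ge c'\,\frac{\ln^2N}{\ln\ln N}.$$

*If it uses the standard, jittered or $p$-RoPE schedule with $2\le\theta\le N^{10}$, then also*

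$$d\ge c'\,\frac{\ln\theta\,\ln^2N}{(\ln\ln N)^2}.$$

The dimension in Theorem 3.2 is therefore optimal in both $N$ and $\theta$ over this range, up to a factor $O((\ln\ln N)^2)$.

This also separates the two long-context remedies discussed by Barbero et al. Take centred tokens and the jittered schedule. At a fixed base, zeroing the frequencies below $1/2$ leaves our construction intact, so $O(\log^2N)$ dimensions suffice. Raising the base to $\theta=N$ increases the requirement to $(\log N)^{3-o(1)}$.

> **Summary of the Section:** *At a fixed Gaussian SNR, attention to a fixed earlier position needs nearly $\log^2N$ fast frequencies. Large weights cannot replace them.*

## 5 Nonzero means: How constant must the keys be?

A larger SNR can compensate for a smaller head. For random frequencies we determine the trade-off with its leading constant. The weights may depend on the sampled frequencies.

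**Theorem 5.1 (Sharp law).** *Let $g_1,\dots,g_m$ be independent and uniform on $[0,2\pi)$. Let $N\to\infty$ with $d/L\to\infty$ and $d\le L^3$. Let the tokens be Gaussian with SNR $s=s(N)$, put $\tau=L/\sqrt d$, and fix $\eta\in(0,1)$. With probability tending to one over the frequencies:*

*(a) Every head satisfies $\bar\alpha_r\le\Phi\big((1+\eta)s-(1-\eta)\tau\big)+o(1)$ for all $r\ge1$.*

*(b) Some head with a constant query satisfies $\bar\alpha_1\ge\Phi\big((1-\eta)s-(1+\eta)\tau\big)-o(1)$. If $s=0$ or $s\to\infty$, some linear head does too.*

When $s$ and $\tau$ stay bounded, letting $\eta\to0$ shows that, in probability,

$$\sup_{\text{heads}}\bar\alpha_1=\Phi\Big(s-\frac{\ln N}{\sqrt d}\Big)+o(1).$$

When $\tau\to\infty$, the best attention jumps from $0$ to $1$ at $s\sim\tau$.

For narrow heads there is a different threshold, and the lower bound holds for all frequencies.

**Theorem 5.2 (Narrow heads).** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for large $N$. If the tokens are Gaussian with $s\le(1-\epsilon)\sqrt{2L}$, then every head with $d\le cL$ has $\bar\alpha_r\le N^{-c}$ for all $r\ge1$.*

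*Conversely, if $s\ge\sqrt{2L}$, some linear head with $d=4$ and frequencies $(1,0)$ has $\bar\alpha_1=1-o(1)$.*

The second head uses $p$-RoPE with $p=1/2$. Its unrotated plane makes every unwanted activation negative, so this plane has a positional use as well as the semantic one for which it was proposed. The proofs are in Appendix A.3.

> **Summary of the Section:** *On Gaussian tokens, previous-token heads of bounded dimension become possible at SNR $(1+o(1))\sqrt{2\ln N}$. With uniformly random frequencies and $\log N\ll d\ll\log^2N$, the threshold is $(1+o(1))\ln N/\sqrt d$.*

## 6 Conclusion

The two-dimensional positional head of Barbero et al. depends on its keys being close to constant. On independent Gaussian tokens, no head of bounded dimension reproduces it unless the SNR grows like $\sqrt{2\ln N}$. At a fixed SNR, nearly $\log^2N$ fast frequencies are necessary. With no mean at all, no dimension lifts previous-token attention above $1/2+o(1)$. In this model, a common embedding direction and the use of high frequencies, both observed in trained models, are requirements for sharp positional attention.

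## A Proofs

A *$K$-term sum* is a function $F(t)=\sum_{j=1}^Kb_je^{i\lambda_jt}$ with complex $b_j$, possibly zero, and real $\lambda_j$. A *RoPE sum* is a function

$$f(t)=\operatorname{Re}\sum_{k=1}^mb_ke^{ig_kt}.$$

Every RoPE sum is a $d$-term sum.

**Constructions.** Identify each plane with $\mathbb C$. The vectors $\mathbf b=(b_k)$ and $\mathbf 1=(1,\dots,1)$ satisfy $\mathbf b^\top R^{-r}\mathbf 1=f(r)$. Choose a unit vector $u$ with $\langle u,\mu\rangle=s$, and put $\xi_r=\langle u,x_r\rangle\sim\mathcal N(s,1)$. Take $W_K=\mathbf 1u^\top$, and either $W_Q=\beta\,\mathbf bu^\top$ or the constant query $q=\beta\mathbf b$. This gives, respectively,

$$a_r=\beta\,\xi_0\xi_rf(r)\qquad\text{or}\qquad a_r=\beta\,\xi_rf(r).\tag{1}$$

If the largest activation is unique, it receives all the attention as $\beta\to\infty$.

**Impossibility results.** We always condition on $(q,x_0)$ and prove a bound that does not depend on it. Then $a_r=\langle v_r,x_r\rangle$, where $v_r=W_K^\top R^rq$ is fixed, and $a_1,\dots,a_N$ are independent.

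Given a target $r\ge1$, choose a sign so that $r\pm t\in\{1,\dots,N\}$ for all integers $1\le t\le(N-1)/2$. For every vector $w$, the function $t\mapsto\langle v_{r\pm t},w\rangle$ is a RoPE sum. We also use the standard bound

$$\mathbb E\frac1{1+X}\le\frac1{(n+1)p}\qquad\text{for }X\sim\mathrm{Bin}(n,p).\tag{2}$$

### A.1 Centred tokens

**Proof of Proposition 3.1.** We may assume $\delta>0$. With probability at least $\delta^j$, all activations in $S$ are at most $0$. Let $X$ count the $r\in\{1,\dots,N\}\setminus S$ with $a_r\ge0$. This count is independent of that event and stochastically dominates $\mathrm{Bin}(N-j,\delta)$. On the event, $S$ receives attention at most $j/(j+X)$. Hence, by (2),

$$\sum_{r\in S}\bar\alpha_r\le1-\delta^j\Big(1-\mathbb E\frac j{j+X}\Big)\le1-\delta^j+\frac{j\,\delta^{j-1}}{N-j+1}.\qquad\square$$

**Proof of Theorem 3.2.** We first find standard deviations that produce $P$, and then approximate them by a RoPE sum.

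*Step 1: the standard deviations.* Mix $P$ with a small multiple of $(3/4,1/(4n),\dots,1/(4n))$. We may then assume that $P_r>0$ for $1\le r\le n$ and that the inequalities are strict for nonempty $S$.

Put $\xi'_r=\operatorname{sign}(\xi_0)\xi_r$. These variables are independent, $\xi_0'=|\xi_0|$, and the others are standard normal. For $y\in\mathbb R^n$ define

$$\Psi(y)=\mathbb E\ln\max\big(\xi_0',\,e^{y_1}\xi_1',\dots,e^{y_n}\xi_n'\big).$$

The integrand is Lipschitz in $y$, and ties have probability zero. So $\partial_r\Psi(y)$ exists and equals the probability that the entry with index $r$ is largest.

Let $S_t=\{r:y_r>t\}$ and $C_n=\mathbb E\max_{0\le r\le n}\big|\ln|\xi_r|\big|<\infty$. Then

$$\Psi(y)\ge\mathbb E\max\big(\{0\}\cup\{y_r:r\ge1,\ \xi'_r>0\}\big)-C_n=\int_0^\infty(1-2^{-|S_t|})\,dt-C_n.$$

Consequently,

$$\Psi(y)-\sum_{r=1}^nP_ry_r\ \ge\ \int_0^\infty\Big(1-2^{-|S_t|}-\sum_{r\in S_t}P_r\Big)dt+\sum_{r=1}^nP_r\max(-y_r,0)-C_n.$$

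By strictness and positivity, the right side tends to infinity with $\|y\|$. The left side therefore has a minimiser $y$, at which $\partial_r\Psi(y)=P_r$.

Set $\sigma=(1,e^{y_1},\dots,e^{y_n},0,0,\dots)$. The index maximising $\sigma_r\xi_r'$ has law $P$. The winner's lead over the other entries with $r\le n$, and over $0$, is almost surely positive and has a law that does not depend on $N$.

The linear head in (1) has activations $\beta|\xi_0|f(r)\xi_r'$. It selects the same winner whenever $\max_r|(f(r)-\sigma_r)\xi_r|$ is less than half of that lead. By Markov's inequality, there is $\eta=\eta(P,\epsilon)>0$ such that the head has the required accuracy for large $\beta$, provided that

$$\mathbb E\max_{0\le r\le N}|(f(r)-\sigma_r)\xi_r|\le2\eta.\tag{3}$$

For the standard schedule, the $d$ numbers $e^{\pm ig_k}$ are distinct. If $d\ge N+1$, solving a Vandermonde system and taking real parts gives $f=\sigma$ on $\{0,\dots,N\}$. This proves the last claim of the theorem.

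*Step 2: one octave suffices.* For bounded measurable $\varphi:[1/2,1]\to\mathbb C$, let

$$F(r)=\operatorname{Re}\int_{1/2}^1\varphi(\omega)e^{i\omega r}\,d\omega.$$

These sequences form a dense subspace of real $\ell^2(\mathbb Z_{\ge0})$. Indeed, if $(c_r)$ is orthogonal to all of them, then the $H^2$ function $\sum_{r\ge0}c_rz^r$ has boundary values zero almost everywhere on an arc. Such a function vanishes identically (Rudin, 1987, Theorem 17.18).

Fix $\varphi$ with $\|F-\sigma\|_2\le\eta$. Bounding a maximum by a Euclidean norm gives $\mathbb E\max_r|(F(r)-\sigma_r)\xi_r|\le\eta$.

*Step 3: sampling the octave.* Extend $\varphi$ by zero. Put $\lambda=(\ln\theta)/m$, so that $\lambda\le2/(CL^2)\le1$ for large $C$. Define

$$f(r)=\operatorname{Re}\sum_k\lambda g_k\varphi(g_k)e^{ig_kr}.$$

The substitution $\omega=e^{-\lambda(k-1+U_k)}$ shows that $f(r)$ has mean $F(r)$ over the jitter. The terms are independent, at most $2/\lambda$ of them can be nonzero, and each is bounded by $\lambda\|\varphi\|_\infty$. By Hoeffding's inequality and a union bound,

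$$\max_{0\le r\le N}|f(r)-F(r)|\le5\|\varphi\|_\infty\sqrt{\lambda L},$$

except with probability $2(N+1)N^{-25/4}\le1/N$. Since $\mathbb E\max_{r\le N}|\xi_r|\le3\sqrt L$, this error contributes at most $15\|\varphi\|_\infty\sqrt{2/C}$ to (3). That is at most $\eta$ for large $C$. $\square$

### A.2 The dimension bound

Let $e_j$ be a unit vector along $v_j$, chosen arbitrarily if $v_j=0$. The variables $z_j=\langle e_j,x_j-\mu\rangle$, $j\ge1$, are independent standard normals, and

$$a_j=\langle v_j,\mu\rangle+\|v_j\|z_j,\qquad|\langle v_j,\mu\rangle|\le s\|v_j\|.$$

**Lemma A.1 (Rivals).** *Let $\rho>0$. Suppose that at least $n$ distances $j\in\{1,\dots,N\}\setminus\{r\}$ satisfy $\|v_j\|\ge\rho\|v_r\|$. Then for all $T\ge s$,*

$$\mathbb E\,\alpha_r\le\Phi\big(s-\rho(T-s)\big)+\frac1{n\,\Phi(-T)}.$$

*Proof.* The first term is the probability that $z_r+s>\rho(T-s)$. Outside this event, each of the given distances with $z_j\ge T$ has

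$$a_j\ge(T-s)\|v_j\|\ge\rho(T-s)\|v_r\|\ge a_r.$$

If there are $X$ such distances, then $\alpha_r\le1/(1+X)$. Apply (2). $\square$

The next lemma supplies rivals. It rests on the fact that a bounded rational function of degree $K$ has Dirichlet integral $O(K)$, however closely its zeros cluster.

**Lemma A.2 (One-sided power sums).** *There is an absolute $K_0$ such that every $K$-term sum with $K\ge K_0$ satisfies*

$$|F(0)|^2\le9K\sum_{t=1}^{K^3}\frac{|F(t)|^2}{t}.$$

*Proof.* For a power series $Q=\sum Q_tz^t$, write

$$\|Q\|_{\mathcal D}^2=\sum_tt|Q_t|^2=\frac1\pi\int_{|z|<1}|Q'|^2.$$

Put $\gamma=1-1/(2K)$ and

$$A(z)=\prod_{j=1}^K(1-e^{-i\lambda_j}z),\qquad Q(z)=\frac{A(z)}{A(\gamma^2z)}.$$

For $|w|=1$ we have $|1-\gamma^2w|^2=(1-\gamma^2)^2+\gamma^2|1-w|^2$. Hence $|Q|\le\gamma^{-K}\le2$ on the unit circle, and so on the disc.

The function $Q$ is nonconstant and rational of degree at most $K$, so it takes each value at most $K$ times. The integral of $|Q'|^2$ is the area of the image counted with multiplicity. Therefore $\|Q\|_{\mathcal D}^2\le4K$.

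We now truncate $Q$ while keeping its zeros. Write $1/A(\gamma^2z)=\sum_tc_tz^t$. On $|z|=1/\gamma$ we have $|A(\gamma^2z)|\ge(2K)^{-K}$, so Cauchy's estimate gives $|c_t|\le(2K)^K\gamma^t$. Let

$$H(z)=A(z)\sum_{t\le K^3-K}c_tz^t.$$

The absolute values of the coefficients of $A$ sum to at most $2^K$. Thus

$$\|Q-H\|_{\mathcal D}\le(4K)^K\sum_{t>K^3-K}\sqrt{t+K}\,\gamma^t\le e^{-K^2/2+O(K\ln K)}.$$

For large $K$ this is at most $1$, and then $\|H\|_{\mathcal D}\le3\sqrt K$.

The polynomial $H$ has degree at most $K^3$ and constant term $1$, and it vanishes at every $e^{i\lambda_j}$. Hence $\sum_tH_tF(t)=\sum_jb_jH(e^{i\lambda_j})=0$, which says that $F(0)=-\sum_{t\ge1}H_tF(t)$. Cauchy–Schwarz finishes the proof. $\square$

**Lemma A.3 (Many large values).** *There is an absolute $c_0>0$ such that the following holds for large $N$ and $L\le d_*\le L^2$. For every $d_*$-term sum $F$, at least $N^{4/5}/5$ integers $t\in[1,N/4]$ satisfy*

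$$|F(t)|\ge\rho_*|F(0)|,\qquad\text{where }\rho_*=c_0\sqrt{\frac L{d_*\ln(ed_*/L)}}.$$

*Proof.* Put $y=ed_*/L\in[e,eL]$ and $\nu=\lfloor L/(300\ln y)\rfloor\le d_*$. The number of terms of $F^\nu$ is at most

$$\binom{d_*+\nu-1}{\nu}\le K:=\big\lfloor(2ed_*/\nu)^\nu\big\rfloor.$$

The function $\nu\ln(2ed_*/\nu)$ increases for $\nu\le d_*$, so

$$\ln K\le\frac{L\ln(600\,y\ln y)}{300\ln y}\le\frac{(2+\ln600)L}{300}\le\frac L{30}.$$

Thus $K^3\le M:=\lfloor N^{1/10}\rfloor$. Also $K\ge K_0$ for large $N$.

For each positive integer $\ell\le N/(4M)$, apply Lemma A.2 to $t\mapsto F(\ell t)^\nu$. Since $\sum_{t\le M}1/t\le1+L$, some $1\le t\le M$ satisfies

$$|F(\ell t)|\ge\big(9K(1+L)\big)^{-1/(2\nu)}|F(0)|\ge\frac12\sqrt{\frac\nu{2ed_*}}\,|F(0)|.$$

The last step uses $\nu/\ln L\to\infty$. A given integer arises as $\ell t$ for at most $M$ values of $\ell$. We therefore obtain at least $\lfloor N/(4M)\rfloor/M\ge N^{4/5}/5$ distinct integers. $\square$

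To remove slow frequencies we use the following Markov inequality (Erdélyi, 2016, Theorem 9.1). There is an absolute constant $C_1$ such that every $K$-term sum satisfies, in the supremum norm,

$$\|F'\|_{[0,1]}\le C_1\Big(108K^5+\sum_j\lambda_j^2\Big)^{1/2}\|F\|_{[0,1]}.$$

**Lemma A.4 (Slow frequencies are predictable).** *Let $d$ exceed an absolute constant, let $n\ge1$ be an integer, and put $W=nd^3$. Let $I$ be the intersection of $\{1,\dots,W\}$ with a residue class modulo $n$. Fix at most $d/2$ frequencies of absolute value at most $1/(nd)$. There are real numbers $(c_j)_{j\in I}$ with $\sum|c_j|\le2$ such that every RoPE sum $h$ in these frequencies satisfies*

$$h(t)=\sum_{j\in I}c_jh(t+j)\qquad\text{for all }t.$$

*Proof.* Rescaling the Markov inequality gives

$$\|h'\|_{[0,W]}\le\frac{C_1\sqrt{109/d}}{n}\,\|h\|_{[0,W]}\le\frac1{2n}\|h\|_{[0,W]}.$$

Every point of $[0,W]$ is within distance $n$ of $I$. Hence $|h(0)|\le\|h\|_{[0,W]}\le2\max_I|h|$. The Hahn–Banach theorem now gives the coefficients for $t=0$. The space of these sums is translation invariant, so the same coefficients work for all $t$. $\square$

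**Proof of Theorem 4.1.** In both parts $s\le\sqrt L/2$. Suppose that at least $N^{3/4}$ other distances $j\ge1$ have $\|v_j\|\ge(\rho_*/6)\|v_r\|$. Apply Lemma A.1 with $T=\sqrt L$, for which $\Phi(-T)=N^{-1/2-o(1)}$. This gives

$$\mathbb E\,\alpha_r\le\Phi\big(s-\rho_*\sqrt L/12\big)+N^{-1/5},\tag{4}$$

which implies either claim with $c=c_0/12$.

The supposition is immediate if $v_r=0$. Otherwise put $f(t)=\langle v_{r\pm t},v_r\rangle/\|v_r\|^2$. Then $f(0)=1$ and $\|v_{r\pm t}\|\ge|f(t)|\,\|v_r\|$. Part (a) follows by applying Lemma A.3 to $f$.

For part (b), let $W=nd^3\le N^{1/25}$. There are two cases.

*Case 1: every residue class modulo $n$ contains some $j\in[1,W]$ with $|f(j)|\ge1/4$.* Apply Lemma A.1 to these $n$ distances, with $\rho=1/4$ and $T=\sqrt{\ln n}\ge10s$. We get

$$\mathbb E\,\alpha_r\le\Phi(-T/8)+\frac1{n\Phi(-T)}\le Cn^{-1/128}.$$

*Case 2: $|f|<1/4$ on the part $I$ of some class that lies in $[1,W]$.* Take the coefficients of Lemma A.4 for the frequencies with $|g_k|\le1/(nd)$, and put

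$$F(t)=f(t)-\sum_{j\in I}c_jf(t+j).$$

The slow frequencies cancel, so $F$ is a $d_*$-term sum. Moreover $|F(0)|\ge1/2$. Lemma A.3 gives $N^{4/5}/5$ integers $t\in[1,N/4]$ with $|F(t)|\ge\rho_*/2$.

For each of them, some integer $t'\in[t,t+W]$ has $|f(t')|\ge\rho_*/6$. All these $t'$ are at most $(N-1)/2$. At least $N^{4/5}/(5W+5)\ge N^{3/4}$ of them are distinct, so (4) applies. $\square$

**Proof of Corollary 4.2.** Choose $c_1>0$ with $\Phi(s-c/\sqrt{c_1})<\kappa/2$, and let $d_*=\lfloor c_1L^2/\ln L\rfloor$. For large $N$ we have $\Gamma\ge c/\sqrt{c_1}$, so Theorem 4.1(a) forces $d>d_*$.

For the second claim we may assume $d\le L^4$, since $\ln\theta\le10L$. Take $n=\lceil L\rceil$. All three schedules satisfy $|g_k|\le\theta^{-(k-1)/m}$. The number of frequencies above $1/(nd)$ is therefore at most

$$1+\frac{m\ln(nd)}{\ln\theta}\le1+\frac{3d\ln L}{\ln\theta}.$$

By Theorem 4.1(b), this must exceed $d_*/2$. $\square$

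### A.3 Sharp thresholds

For random frequencies we need a version of Lemma A.3 with the right constant, valid for all coefficients at once. We first handle most phases of the coefficients, and then use a few additional shifts to reach every phase.

**Lemma A.5.** *Under the assumptions of Theorem 5.1, the following holds with probability tending to one. Every RoPE sum with $\sum_k|b_k|\ge1$ satisfies $f(t)\ge(1-\eta)\sqrt{L/d}$ for at least $N^{1/2+\eta/10}$ integers $t\in[1,N/4]$.*

*Proof.* We work on $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, with the supremum distance and the uniform probability measure $|\cdot|$. Set

$$\zeta=\frac\eta3,\quad\rho=(1-\zeta)\sqrt{L/d},\quad B=m^2,\quad J=\lceil2\log_2m\rceil,\quad N_1=\Big\lfloor\frac N{12B^J}\Big\rfloor.$$

Since $d\le L^3$, we have $N_1=N^{1-o(1)}$.

Let $\Omega=\{x\in\mathbb T^m:\frac1m\sum_k\cos x_k\ge\rho\}$. We use the moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1). If $\rho\to0$ and $m\rho^2\to\infty$, the average of $m$ bounded, centred, i.i.d. variables of variance $V$ is at least $\rho$ with probability $\exp(-(1+o(1))m\rho^2/(2V))$. Here $V=1/2$, so

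$$|\Omega|=N^{-(1-\zeta)^2/2+o(1)}.$$

*Step 1: independent shifts.* Expand each $g_k/2\pi$ in mixed radix, with first base $N_1B$ and all later bases $B$. The digit vectors $D_0,D_1,\dots$ are independent and uniform. With fresh independent $V_j$ uniform on $[0,1]^m$, put

$$y_0=\frac{2\pi(D_0+V_0)}{N_1B},\qquad y_j=\frac{2\pi(D_j+V_j)}B\quad(1\le j\le J).$$

These are independent uniform points of $\mathbb T^m$. The vector $g$ is within $2\pi/(N_1B)$ of $y_0$, and $N_1B^jg$ is within $2\pi/B$ of $y_j$.

For $1\le t\le N_1$ and $S\subseteq\{1,\dots,J\}$, write $t_S=t+\sum_{j\in S}N_1B^j$ and $y_S=\sum_{j\in S}y_j$. Then $t_S\le N/4$ and

$$\operatorname{dist}(t_Sg,\ ty_0+y_S)\le2\pi(J+1)/B.\tag{5}$$

*Step 2: most phases are good.* Let $\Lambda=\zeta\rho N_1|\Omega|/2$. Call $\phi\in\mathbb T^m$ *good* if, for every $k$,

$$Y_k(\phi):=\sum_{t=1}^{N_1}\mathbf 1_\Omega(ty_0+\phi)\big(\cos(ty_{0,k}+\phi_k)-(1-\zeta)\rho\big)\ge\Lambda.$$

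For independent uniform $y_0$ and $\phi$, the points $ty_0+\phi$ are uniform and pairwise independent. By symmetry, each $\cos x_k$ has average at least $\rho$ on $\Omega$. Thus $\mathbb EY_k\ge2\Lambda$ and $\operatorname{Var}Y_k\le4N_1|\Omega|$.

Let $E_0$ be the set of phases that are not good. Chebyshev's inequality gives

$$\mathbb E|E_0|\le\frac{16m}{\zeta^2\rho^2N_1|\Omega|}=o(1/m).$$

So $m|E_0|\le1/2$ with probability tending to one.

*Step 3: reaching every phase.* Define $E_j=E_{j-1}\cap(E_{j-1}-y_j)$. Given $y_0,\dots,y_{j-1}$, the expectation of $|E_j|$ is $|E_{j-1}|^2$. By Markov's inequality, with probability at least $1-J/m$ we have $m|E_j|\le(m|E_{j-1}|)^2$ for all $j\le J$. Together with Step 2, this gives

$$|E_J|\le2^{-m^2}<B^{-m}.$$

Hence $E_J$ contains no cube of side $2\pi/B$. So every $\phi$ is within $2\pi/B$ of some $\phi'$ for which $\phi'+y_S$ is good for some $S$.

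*Step 4: arbitrary coefficients.* Given $(b_k)$, let $\phi_k=\arg b_k$ and $w_k=|b_k|/\sum_j|b_j|$. Choose $\phi'$ and $S$ as in Step 3. Then $\sum_kw_kY_k(\phi'+y_S)\ge\Lambda$, and each $t$ contributes at most $1$ to this sum. So at least $\Lambda$ values of $t$ satisfy

$$\sum_kw_k\cos(ty_{0,k}+y_{S,k}+\phi'_k)>(1-\zeta)\rho.$$

For these $t$ and large $N$, (5) gives

$$\frac{f(t_S)}{\sum_k|b_k|}\ge(1-\zeta)\rho-\frac{2\pi(J+2)}B\ge(1-\eta)\sqrt{L/d}.$$

Finally, $\Lambda=N^{1/2+\zeta-\zeta^2/2+o(1)}\ge N^{1/2+\eta/10}$. $\square$

**Proof of Theorem 5.1.** (a) Since $\tau=o(\sqrt L)$, the claimed bound is $1-o(1)$ when $s>\sqrt L$. So assume $s\le\sqrt L$, and put $\rho=(1-\eta)\sqrt{L/d}=o(1)$.

At least $N^{1/2+\eta/10}$ other distances satisfy $\|v_j\|\ge\rho\|v_r\|$. This is trivial if $v_r=0$. Otherwise apply Lemma A.5 to $f(t)=\langle v_{r\pm t},v_r\rangle/\|v_r\|^2$, noting that $f(0)=1$ implies $\sum|b_k|\ge1$. Lemma A.1 with $T=\sqrt L$ now gives

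$$\mathbb E\,\alpha_r\le\Phi\big((1+\rho)s-(1-\eta)\tau\big)+o(1).$$

(b) Take $f(r)=\frac1m\sum_k\cos(g_k(r-1))$, so that $f(1)=1$. Write $\xi_r=s+Z_r$ with $Z_r$ standard normal. A uniform angle $U$ satisfies $\mathbb Ee^{x\cos U}\le e^{x^2/4}$. For $r\ne1$, averaging over frequencies and tokens therefore gives

$$\mathbb Ee^{\lambda f(r)}\le e^{\lambda^2/(2d)}\quad(\lambda\in\mathbb R),\qquad\mathbb Ee^{\lambda f(r)Z_r}\le(1-\lambda^2/d)^{-1/2}\quad(\lambda^2<d).$$

By the first bound, $\max_{r\ne1}|f(r)|\le\eta$ except with probability $2Ne^{-\eta^2d/2}=o(1)$. By the second, with $\lambda=\pm\sqrt d/(1+\eta)$,

$$\Pr\Big(\max_{r\ne1}|f(r)Z_r|>(1+\eta)\tau+d^{-1/4}\Big)\le O_\eta(1)\,Ne^{-L-d^{1/4}/2}=o(1).$$

By Markov's inequality, all but an $o(1)$ fraction of frequency vectors have the following property: with probability $1-o(1)$ over the tokens,

$$\max_{r\ne1}|f(r)\xi_r|\le\eta s+(1+\eta)\tau+d^{-1/4}.$$

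On this event, the constant-query head in (1) selects $r=1$ whenever $\xi_1$ exceeds the right side. This proves the bound.

For the linear head, replace $\xi_1$ by $\operatorname{sign}(\xi_0)\xi_1$. If $s=0$, this variable has the same law as $\xi_1$. If $s\to\infty$, it equals $\xi_1$ with probability $1-o(1)$. $\square$

**Proof of Theorem 5.2.** To obtain the constant $\sqrt2$, we compare means as well as variances. Put

$$T=(1-\epsilon/2)\sqrt{2L},\qquad h(v)=\langle v,\mu\rangle+T\|v\|.$$

Then $(\epsilon T/2)\|v\|\le h(v)\le2T\|v\|$. Call $j\in\{1,\dots,N\}\setminus\{r\}$ a *rival* if $h(v_j)\ge\frac34h(v_r)$. If $z_r\le T/2$, then every rival with $z_j\ge T$ has

$$a_j\ge h(v_j)\ge h(v_r)-\tfrac T2\|v_r\|\ge a_r.$$

So if there are $n$ rivals, (2) gives

$$\mathbb E\,\alpha_r\le\Phi(-T/2)+\frac1{n\Phi(-T)}\le N^{-1/16}+\frac{N^{1-3\epsilon/4+o(1)}}n.$$

It suffices to find $N^{1-\epsilon/4}/5$ rivals. If $v_r=0$, every other distance is a rival. Otherwise set

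$$w=\mu+Te_r,\qquad f(t)=\frac{\langle v_{r\pm t},w\rangle}{h(v_r)}.$$

Then $f(0)=1$. For all $v$ we have $\langle v,w\rangle\le h(v)$ and $|\langle v,w\rangle|\le2T\|v\|\le(4/\epsilon)h(v)$. Hence $r\pm t$ is a rival whenever $f(t)\notin I:=[-4/\epsilon,\,3/4]$.

Choose a large integer $b=b(\epsilon)$ with $e(1+b)(1-\epsilon/20)^b<1$, and define

$$F(t)=\Big(\frac{f(t)+4/\epsilon}{1+4/\epsilon}\Big)^{bd}.$$

This sum has at most $\binom{d+bd}{d}\le K:=\lfloor(e(1+b))^d\rfloor$ terms. We take $b$ large enough that $K\ge K_0$ and $9K(1+3\ln K)\le K^2$.

We have $F(0)=1$, while $f(t)\in I$ implies $|F(t)|\le(1-\epsilon/20)^{bd}<1/K$. For each integer $\ell\ge1$, Lemma A.2 applied to $t\mapsto F(\ell t)$ gives some $1\le t\le K^3$ with $|F(\ell t)|\ge1/K$. For this $t$ we have $f(\ell t)\notin I$.

If $c$ is small enough, then $d\le cL$ implies $K^3\le N^{\epsilon/8}$. Letting $\ell$ range up to $N/(4K^3)$ and counting as in Lemma A.3 gives at least $N^{1-\epsilon/4}/5$ rivals. This proves the first claim.

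For the converse, the irrationality of $\pi$ lets us choose $\gamma<1$ with $\cos(r-1)<\gamma$ for all $r\in\{0,\dots,N\}\setminus\{1\}$. The function $f(r)=\cos(r-1)-\gamma$ is a RoPE sum for the frequencies $(1,0)$. All $\xi_r$ are positive except with probability at most $(N+1)\Phi(-\sqrt{2L})=o(1)$. When they are, the linear head in (1) has $a_1>0>a_r$ for every $r\ne1$. Taking $\beta$ large completes the proof. $\square$

## B Limitations

The results concern the attention coefficients of one head on independent tokens. They do not bound what several heads or layers can compute, and an earlier layer may raise the SNR seen by a later one. They also do not restrict diagonal heads, whose query is correlated with the target key.

Apart from Proposition 3.1, we assume Gaussian tokens. The $\log^2N$ rate uses their tails, and we do not claim it for a fixed finite vocabulary. The dimension lower bounds are asymptotic, and we report no experiments.

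Two gaps remain. A factor $\log\log N$ separates the dimension bounds for the best choice of frequencies, and its square separates those that track $\theta$. In addition, our polylogarithmic constructions use randomised frequencies. The impossibility results of Sections 3 and 4 and Theorem 5.2 cover the exact standard schedule, but for that schedule we prove the profile construction only when $d\ge N+1$.
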